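# Local Convergence Rates of Augmented Lagrangian Methods without Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method for smooth nonconvex problems with a closed convex constraint set, without assuming second-order sufficiency, an isolated solution, or a unique multiplier. We require that the optimal multipliers near a given one yield local saddle points of the augmented Lagrangian, uniformly, and that the multiplier set satisfies an error bound. The second requirement is automatic in nonlinear programming. For $C^2$-cone reducible sets, it follows from the strict Robinson condition or from strict complementarity.

If the method is started near the given multiplier with a large penalty parameter $\rho$, and the subproblems are minimized accurately enough on a fixed ball, then the multipliers converge Q-linearly and $\rho$ stays bounded. The rate is $O(1/\rho)$ for nonlinear, second-order cone and semidefinite programs, and $O(1/\sqrt\rho)$ for general sets. The latter order is attained by a $C^2$-cone reducible problem satisfying the strict Robinson condition. At a local minimizer, our two assumptions are also necessary for the method to be locally contractive for both the objective and its quadratic regularization.

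**Keywords.** Augmented Lagrangian method, rate of convergence, saddle point, error bound, $C^2$-cone reducible sets, semidefinite programming, second-order cone programming.

## 1 Introduction

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{P}$$

where $f:X\to\mathbb R$ and $G:X\to H$ are of class $C^2$, the spaces $X,H$ are Euclidean, and $K\subseteq H$ is nonempty, closed and convex. We call $K$ a *standard cone* if it is a finite product of copies of $\{0\}$, half-lines, second-order cones and semidefinite cones.

A basic property of the augmented Lagrangian method (ALM) is that, near a regular solution, each iteration reduces the multiplier error by a factor of order $1/\rho$, where $\rho$ is the penalty parameter [2]. Much work has gone into weakening the meaning of "regular".

For nonlinear programs, Fernández and Solodov [7] need only the second-order sufficient condition (SOSC). Izmailov, Kurennoy and Solodov [11] replace it by noncriticality, in particular for equality constraints. For semidefinite programs, Sun, Sun and Zhang [19] use the strong SOSC and nondegeneracy. Kanzow and Steck [12] treat all $C^2$-cone reducible sets and arbitrary initial multipliers under SOSC and the strict Robinson condition (SRC). Further results under SOSC are given in [5, 9, 10, 20]. Among these, Hang and Sarabi [10] allow nonunique multipliers if the multiplier mapping is calm. A second line of work uses the dual proximal point method. It covers convex problems [4, 14, 16] and problems whose augmented Lagrangian is locally convex [17].

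These rate results rest either on a Lipschitzian error bound for the whole KKT system or on local convexity. What the method evidently needs is much less. If it is to stand still at an optimal multiplier, then that multiplier must yield a local saddle point of the augmented Lagrangian. Such saddle points are well understood in duality theory [15, 18], and their necessity for bounded primal-dual iterations is discussed in [6]. They imply neither convexity nor any growth of the objective.

The purpose of this paper is to determine what rate follows from the saddle point property. We use a *saddle point condition* (SPC), which asks for this property uniformly over the optimal multipliers near a given one, and a *multiplier error bound* (MEB), which involves no second derivatives of $f$ or $G$. As in [12], the subproblems are minimized on a fixed ball around the solution. We prove the following for large $\rho$.

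* Under SPC and MEB, the multipliers converge locally with rate $O(1/\rho)$ if $K$ is a standard cone, and with rate $O(1/\sqrt\rho)$ for every closed convex $K$. The penalty parameter stays bounded (Theorem 4.4).
* At a local minimizer $\bar x$, SPC and MEB hold if and only if the method is locally contractive for both $f$ and $f+\|\cdot-\bar x\|^2$ (Theorem 4.5). For nonlinear programs, the saddle point property alone characterizes local contractivity, with no constraint qualification (Theorem 5.1).
* There is a $C^2$-cone reducible problem satisfying SRC and SPC on which the error ratio is at least $1/(2\sqrt\rho)$ in every iteration (Theorem 4.6).

Thus, in the dual rate statement of [12], SOSC can be replaced by a necessary condition for nonlinear, second-order cone and semidefinite programs. For general reducible sets, the same replacement costs exactly a square root. Without growth of the objective, we claim no rate for the primal iterates.

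Section 2 introduces the assumptions, and Section 3 states the method. Section 4 contains the convergence analysis, its converse, and the lower bound. Section 5 gives applications, including a result for analytic data in which approximate stationary points of the subproblems suffice. We conclude in Section 6.

**Notation.** We write $B_r(z)$ for a closed ball, $P_S$ for the projection onto a closed convex set $S$, and $d_S$ for the distance to $S$. The tangent, normal and polar cones are $\mathcal T_S$, $\mathcal N_S$ and $S^\circ$. A prime denotes differentiation in $x$, and $t_\pm:=\max\{\pm t,0\}$. The relation $a\lesssim b$ means $a\le cb$ with a constant independent of $\rho$ and of the points and multipliers being varied.

## 2 Preliminaries

We recall the following notion from [3].

**Definition 2.1.** The set $K$ is *$C^2$-cone reducible at* $y_0\in K$ if it coincides near $y_0$ with $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone and $\Xi$ is a $C^2$ mapping with $\Xi(y_0)=0$ and surjective derivative at $y_0$.

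Polyhedral sets and standard cones are reducible at every point. Standard cones also carry a bilinear product $y\circ\lambda$, defined on each factor as follows:

* it is zero for the factor $\{0\}$, and $y\lambda$ for a half-line;
* it is $(y^T\lambda,\ y_0\tilde\lambda+\lambda_0\tilde y)$ for a second-order cone, where $y=(y_0,\tilde y)$;
* it is $y\lambda+\lambda y$ for a semidefinite cone.

We use two properties, valid for all $y\in K$:

**(J1)** $\mathcal N_K(y)=\{\lambda\in K^\circ: y\circ\lambda=0\}$.

**(J2)** The orthogonal projection onto $\{\lambda\in H: y\circ\lambda=0\}$ maps $K^\circ$ into itself.

The first is the usual form of complementarity. For a semidefinite cone, the projection in (J2) is the compression to $\ker y$. For a second-order cone, the subspace is trivial, the whole space, or the span of a boundary ray of $K^\circ$, and (J2) follows from self-duality. The other factors are immediate.

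### 2.1 KKT Conditions and the Multiplier Error Bound

Let $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$. We fix a feasible point $\bar x$ and put

$$\bar y:=G(\bar x),\qquad A:=G'(\bar x),\qquad \mathcal M:=\{\lambda\in\mathcal N_K(\bar y):\mathcal L'(\bar x,\lambda)=0\}.$$

We assume that $\mathcal M\ne\emptyset$ and fix $\bar\lambda\in\mathcal M$. The *strict Robinson condition* (SRC) reads

$$AX+\mathcal T_K(\bar y)\cap\bar\lambda^\perp=H.$$

Our assumptions refer to a ball $D:=B_\Delta(\bar\lambda)$ with $\Delta>0$. Its radius determines which initial multipliers are admissible.

**Definition 2.2.** The *multiplier error bound* (MEB) holds if there is $\kappa>0$ such that

$$d_{\mathcal M}(\lambda)\le\kappa\big(\|\mathcal L'(\bar x,\lambda)\|+\|y-\bar y\|\big)\quad\text{for all } y\in K,\ \lambda\in\mathcal N_K(y)\cap D. \tag{1}$$

This is the calmness of the multiplier mapping used in [9, 10]. Note that the primal point is frozen at $\bar x$. The following criteria are known, and we include the short proof.

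**Lemma 2.3.** *Let $K$ be $C^2$-cone reducible at $\bar y$. Then MEB holds for every $\Delta$ in each of these cases:*

*(a) $K$ is polyhedral;*

*(b) $\mathcal M$ meets the relative interior of $\mathcal N_K(\bar y)$ (strict complementarity);*

*(c) SRC holds. In this case, $\mathcal M=\{\bar\lambda\}$.*

*Proof.* Since $d_{\mathcal M}\le\Delta$ on $D$, only points $y$ near $\bar y$ matter. For these, $\lambda=D\Xi(y)^*\zeta$ with $\zeta\in C^\circ$ and $\|\zeta\|\lesssim1$. Hence $\hat\lambda:=D\Xi(\bar y)^*\zeta$ lies in $\mathcal N_K(\bar y)$ and $\|\lambda-\hat\lambda\|\lesssim\|y-\bar y\|$. It remains to show $d_{\mathcal M}(\hat\lambda)\lesssim\|A^*(\hat\lambda-\bar\lambda)\|$.

In case (a), this is Hoffman's lemma. In case (b), it is the bounded linear regularity of a convex set and an affine subspace meeting its relative interior [1]. In case (c), the vector $\hat\lambda-\bar\lambda$ lies in the closed cone $(\mathcal T_K(\bar y)\cap\bar\lambda^\perp)^\circ$, which meets $\ker A^*$ only at zero. Thus $\|\hat\lambda-\bar\lambda\|\lesssim\|A^*(\hat\lambda-\bar\lambda)\|$ for all $\hat\lambda\in\mathcal N_K(\bar y)$. □

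### 2.2 Saddle Points and Residual Estimates

The augmented Lagrangian is

$$\begin{aligned}\mathcal L_\rho(x,w)&:=f(x)+\frac\rho2 d_K^2\Big(G(x)+\frac w\rho\Big)-\frac{\|w\|^2}{2\rho}\\&=\min_{u:\ G(x)-u\in K}\Big\{f(x)+\langle w,u\rangle+\frac\rho2\|u\|^2\Big\}.\end{aligned}\tag{2}$$

The unique minimizer is $u=u_\rho(x,w):=G(x)-P_K(G(x)+w/\rho)$. The updated multiplier $\lambda^+:=w+\rho u$ satisfies

$$\lambda^+\in\mathcal N_K(G(x)-u),\qquad \mathcal L_\rho'(x,w)=\mathcal L'(x,\lambda^+). \tag{3}$$

Moreover, $\mathcal L_\rho(\bar x,w)\le f(\bar x)$ for all $w$, with equality for $w\in\mathcal M$.

**Definition 2.4.** The *saddle point condition* (SPC) holds if there are $\rho_*,\varepsilon>0$ and $\sigma\ge0$ such that

$$\mathcal L_{\rho_*}(x,\mu)\ge f(\bar x)+\sigma\|x-\bar x\|^2\quad\text{for all }x\in B_\varepsilon(\bar x),\ \mu\in\mathcal M\cap D.$$

We speak of *strong SPC* if one can take $\sigma>0$.

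For reducible sets and small $\Delta$, SOSC at $\bar\lambda$ implies strong SPC [10, Section 4]. Our interest is in the case $\sigma=0$. It includes convex problems, the locally convex setting of [17], and every problem in which a unique multiplier closes the Lagrangian duality gap.

**Example 2.5.** Minimize $(x_2-x_1^2)^2+x_2^2$ subject to $x_2=0$. Here $\bar x=0$ and $\mathcal M=\{0\}$. SPC holds because $f\ge0$, and MEB holds by Lemma 2.3. At $x=(t,0)$, $\lambda=2t^2$, the KKT residual is $4|t|^3$, so the KKT system has no Lipschitzian error bound. Also, $\partial_{x_1}^2\mathcal L_\rho=12x_1^2-4x_2$, so $\mathcal L_\rho$ is never convex near $\bar x$.

We use SPC through the *excess*

$$E(x,u,\mu):=f(x)-f(\bar x)+\langle\mu,u\rangle+\rho_*\|u\|^2.$$

By (2), for $x\in B_\varepsilon(\bar x)$, $G(x)-u\in K$ and $\mu\in\mathcal M\cap D$, we have

$$E(x,u,\mu)\ge\frac{\rho_*}2\|u\|^2+\sigma\|x-\bar x\|^2. \tag{4}$$

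For a standard cone, we also use the residual

$$\Theta(x,\lambda):=\big(\mathcal L'(x,\lambda),\ G(x)\circ\lambda\big).$$

It is affine in $\lambda$. Its linear part $T(x)\xi:=(G'(x)^*\xi,\ G(x)\circ\xi)$ is locally Lipschitz in $x$. The next lemma takes the place of the KKT error bound. Its point is that $\|x-\bar x\|$ does not appear on the right-hand sides.

**Lemma 2.6.** *Let $K$ be a standard cone, and assume SPC and MEB. There is $\bar r\in(0,\varepsilon/2]$ such that, whenever $x\in B_{\bar r}(\bar x)$ and $G(x)-u\in K$,*

$$\|\Theta(x,\mu)\|^2\lesssim E(x,u,\mu)\quad\text{for all }\mu\in\mathcal M\cap D, \tag{5}$$

*and, for all $\lambda\in\mathcal N_K(G(x)-u)\cap D$,*

$$d_{\mathcal M}(\lambda)\lesssim\|\mathcal L'(x,\lambda)\|+\|u\|+\|\Theta(x,P_{\mathcal M}(\lambda))\|. \tag{6}$$

*Proof.* The function $\psi:=\mathcal L_{2\rho_*}(\cdot,\mu)-f(\bar x)$ is nonnegative on $B_\varepsilon(\bar x)$. Its gradient vanishes at $\bar x$ and has a Lipschitz constant $\ell>0$ on this ball which is independent of $\mu$. For $x\in B_{\varepsilon/2}(\bar x)$, the point $x-\psi'(x)/\ell$ therefore lies in $B_\varepsilon(\bar x)$. The descent lemma gives the Glaeser-type inequality (cf. [8])

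$$\|\psi'(x)\|^2\le2\ell\,\psi(x).$$

With $\tilde u:=u_{2\rho_*}(x,\mu)$, relations (2) and (4) yield

$$\tfrac{\rho_*}2\|\tilde u\|^2\le E(x,\tilde u,\mu)=\psi(x)\le E(x,u,\mu).$$

By (3) and (J1),

$$\psi'(x)=\mathcal L'(x,\mu+2\rho_*\tilde u),\qquad (G(x)-\tilde u)\circ(\mu+2\rho_*\tilde u)=0.$$

Since $x$, $\mu$ and $\tilde u$ are bounded, $\|\Theta(x,\mu)\|\lesssim\|\psi'(x)\|+\|\tilde u\|$. This proves (5).

For (6), let $\Pi$ be the projection from (J2) for $y=\bar y$, and let $\lambda\in K^\circ\cap D$. Then $\Pi\lambda\in\mathcal N_K(\bar y)$, and $\Pi\lambda\in D$ because $\Pi\bar\lambda=\bar\lambda$. Furthermore, $\|\lambda-\Pi\lambda\|\lesssim\|\bar y\circ\lambda\|$. Applying (1) to $\Pi\lambda$ and writing $\nu:=P_{\mathcal M}(\lambda)$, we obtain

$$\begin{aligned}\|\lambda-\nu\|&\lesssim\|\Theta(\bar x,\lambda)\|=\|T(\bar x)(\lambda-\nu)\|\\&\lesssim\|\Theta(x,\lambda)-\Theta(x,\nu)\|+\|x-\bar x\|\,\|\lambda-\nu\|.\end{aligned}$$

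For small $\bar r$, the last term can be absorbed on the left. Finally, $\lambda\in\mathcal N_K(G(x)-u)$ implies $G(x)\circ\lambda=u\circ\lambda$, and (6) follows. □

## 3 The Augmented Lagrangian Method

We use the safeguarded method of [12]. Its progress is measured by $V(x,w,\rho):=\|u_\rho(x,w)\|$. For the analysis, we omit the stopping test.

**Algorithm 3.1.**

(S.0) Choose $\lambda^0\in H$, a nonempty bounded set $B\subseteq H$, and $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$. Put $k:=0$.

(S.1) Select $w^k\in B$ and an approximate local minimizer $x^{k+1}$ of $\mathcal L_{\rho_k}(\cdot,w^k)$.

(S.2) Put $\lambda^{k+1}:=w^k+\rho_ku_{\rho_k}(x^{k+1},w^k)$ and $V_{k+1}:=V(x^{k+1},w^k,\rho_k)$.

(S.3) If $k\ge1$ and $V_{k+1}>\tau V_k$, put $\rho_{k+1}:=\gamma\rho_k$. Otherwise, put $\rho_{k+1}:=\rho_k$.

(S.4) Increase $k$ by one and return to (S.1).

To make (S.1) precise, fix $r>0$ and $\eta\ge0$. For given $(w,\rho)$, we consider the conditions

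$$x\in B_r(\bar x),\qquad \mathcal L_\rho(x,w)\le\min_{B_r(\bar x)}\mathcal L_\rho(\cdot,w)+\eta V(x,w,\rho)^2, \tag{7}$$

$$\|\mathcal L'_\rho(x,w)\|\le\eta V(x,w,\rho). \tag{8}$$

The iterates used in [12] are interior minimizers over the ball, so they satisfy both with $\eta=0$. The existence of such points in our setting is addressed in Remark 4.3.

## 4 Local Convergence Analysis

### 4.1 Rates of Convergence

For $w\in B_{\Delta/2}(\bar\lambda)$ and $\rho\ge1$, we write

$$\mu:=P_{\mathcal M}(w),\qquad v:=(w-\mu)/\rho.$$

Then $\mu\in B_{\Delta/2}(\bar\lambda)$ and $\rho\|v\|=d_{\mathcal M}(w)\le\Delta/2$. For all $u\in H$,

$$\langle w,u\rangle+\frac\rho2\|u\|^2=\langle\mu,u\rangle+\frac\rho2\|u+v\|^2-\frac\rho2\|v\|^2. \tag{9}$$

We first bound the value of the subproblem from above by taking one ALM step for a convex model problem.

**Lemma 4.1.** *Assume MEB. There is $c>0$ such that, for all $w$ and $\rho$ as above, some $\hat x\in X$ satisfies*

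$$\|\hat x-\bar x\|\le c\|v\|,\qquad \mathcal L_\rho(\hat x,w)\le f(\bar x)-\frac\rho2\|v\|^2+c\|v\|^2.$$

*Proof.* Let $(d,y)\in X\times K$ minimize the coercive convex function

$$\tfrac12\|d\|^2+\langle\mu,\bar y-y\rangle+\tfrac\rho2\|z\|^2,\qquad z:=\bar y+Ad+v-y.$$

The optimality conditions state that $\lambda:=\mu+\rho z$ lies in $\mathcal N_K(y)$ and that $d=-A^*(\lambda-\mu)=-\mathcal L'(\bar x,\lambda)$. Since $\langle\lambda,y-\bar y\rangle\ge0$,

$$0\le\langle\mu,\bar y-y\rangle\le\langle\lambda-\mu,y-\bar y\rangle=\langle\lambda-\mu,Ad+v-z\rangle.$$

Rearranging gives

$$S:=\langle\mu,\bar y-y\rangle+\|d\|^2+\rho\|z\|^2\le\langle\lambda-\mu,v\rangle=\rho\langle z,v\rangle.$$

In particular $\|z\|\le\|v\|$, so that $\lambda\in D$.

We have $\langle\nu-\mu,v\rangle\le0$ for all $\nu\in\mathcal M$, and hence $\langle\lambda-\mu,v\rangle\le d_{\mathcal M}(\lambda)\|v\|$. By (1), $d_{\mathcal M}(\lambda)\lesssim\|d\|+\|v\|$. Thus $S\lesssim(\sqrt S+\|v\|)\|v\|$, which implies $S\lesssim\|v\|^2$.

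Put $\hat x:=\bar x+d$ and $\hat u:=G(\hat x)-y$. As $\mathcal L'(\bar x,\mu)=0$, Taylor's theorem gives

$$f(\hat x)-f(\bar x)+\langle\mu,\hat u\rangle=\mathcal L(\hat x,\mu)-\mathcal L(\bar x,\mu)+\langle\mu,\bar y-y\rangle\lesssim\|v\|^2.$$

It also gives $\|\hat u+v-z\|\lesssim\|v\|^2$. Therefore

$$\rho\|\hat u+v\|^2\lesssim\rho\|z\|^2+\rho\|v\|^4\lesssim\|v\|^2.$$

The claim follows by inserting $\hat u$ into (2) and using (9). □

The next result contains the central estimates.

**Proposition 4.2.** *Assume SPC and MEB. For every sufficiently small $r>0$ and every $\eta\ge0$, there are $\bar\rho,c>0$ such that the following holds whenever $\rho\ge\bar\rho$, $w\in B_{\Delta/2}(\bar\lambda)$, and $x$ satisfies (7).*

*(a) We have*

$$\|\lambda^+-P_{\mathcal M}(w)\|\le\frac c{\sqrt\rho}\,d_{\mathcal M}(w),\qquad |f(x)-f(\bar x)|\le\frac c\rho\,d_{\mathcal M}(w). \tag{10}$$

*Under strong SPC, we also have $\|x-\bar x\|\le(c/\rho)\,d_{\mathcal M}(w)$.*

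*(b) Suppose that $x$ also satisfies (8), and that $K$ is a standard cone or strong SPC holds. Then*

$$d_{\mathcal M}(\lambda^+)\le\frac c\rho\,d_{\mathcal M}(w). \tag{11}$$

*Proof.* (a) Let $r\le\varepsilon$ and $u:=u_\rho(x,w)$. For large $\rho$, the point $\hat x$ of Lemma 4.1 lies in $B_r(\bar x)$. By (7) and (9),

$$E(x,u,\mu)+\frac\rho2\|u+v\|^2\le c\|v\|^2+(\eta+\rho_*)\|u\|^2.$$

Using $\|u\|^2\le2\|u+v\|^2+2\|v\|^2$ and taking $\rho\ge8(\eta+\rho_*)$, we get

$$E(x,u,\mu)+\rho\|u+v\|^2\lesssim\|v\|^2. \tag{12}$$

Both terms on the left are nonnegative by (4). In particular, $\|u\|\lesssim\|v\|$. Since $\lambda^+-\mu=\rho(u+v)$, the first estimate in (10) follows. The second follows from the definition of $E$, and the primal estimate from (4).

(b) For large $\rho$, part (a) gives $\lambda^+\in D$. By (3) and (8), $\|\mathcal L'(x,\lambda^+)\|\lesssim\|v\|$. Under strong SPC, we apply (1) with $y=G(x)-u$ and obtain

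$$d_{\mathcal M}(\lambda^+)\lesssim\|\mathcal L'(x,\lambda^+)\|+\|x-\bar x\|+\|u\|\lesssim\|v\|.$$

Now let $K$ be a standard cone, $r\le\bar r$, and $\nu:=P_{\mathcal M}(\lambda^+)$. By (6), it suffices to prove $\|\Theta(x,\nu)\|\lesssim\|v\|$. From (5) and (12), we already know that

$$\|\Theta(x,\mu)\|\lesssim\|v\|.$$

To pass from $\mu$ to $\nu$, fix points $\nu_0,\dots,\nu_m\in\mathcal M\cap D$ which span the affine hull of $\mathcal M$. Then

$$E(x,u,\nu_i)=E(x,u,\mu)+\langle\nu_i-\mu,u\rangle\lesssim\|v\|.$$

Hence (5) gives $\|T(x)(\nu_i-\nu_0)\|\lesssim\|v\|^{1/2}$. By linearity, $\|T(x)\xi\|\lesssim\|v\|^{1/2}\|\xi\|$ for every $\xi$ parallel to $\mathcal M$. On the other hand, part (a) shows that

$$\|\nu-\mu\|\le\|\lambda^+-\mu\|\lesssim\sqrt\rho\,\|v\|.$$

Since $\rho\|v\|\le\Delta/2$, we conclude that

$$\|\Theta(x,\nu)\|\le\|\Theta(x,\mu)\|+\|T(x)(\nu-\mu)\|\lesssim\|v\|+(\rho\|v\|)^{1/2}\|v\|\lesssim\|v\|.\qquad\square$$

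We may enlarge $\bar\rho$ so that $c/\sqrt{\bar\rho}\le1/2$. As $\rho V(x,w,\rho)=\|\lambda^+-w\|$, estimate (10) then yields

$$\tfrac12d_{\mathcal M}(w)\le\rho V(x,w,\rho)\le\tfrac32d_{\mathcal M}(w). \tag{13}$$

**Remark 4.3.** Under SPC and MEB, conditions (7) and (8) can be met for all large $\rho$.

(a) Suppose that $\bar x$ is the only solution of (P) restricted to $B_r(\bar x)$. By (10) and (13), the minimizers of $\mathcal L_\rho(\cdot,w)$ over this ball satisfy $f(x)\to f(\bar x)$ and $d_K(G(x))\to0$ as $\rho\to\infty$, uniformly in $w$. By compactness, they tend to $\bar x$. So they are eventually interior and satisfy (7) and (8) with $\eta=0$.

(b) In general, let $x$ minimize $\mathcal L_\rho(\cdot,w)+\|\cdot-\bar x\|^2$ over the ball. The objective $f+\|\cdot-\bar x\|^2$ satisfies strong SPC. Hence $\|x-\bar x\|\lesssim\|v\|\lesssim V(x,w,\rho)$, the point $x$ is interior, and $\|\mathcal L'_\rho(x,w)\|=2\|x-\bar x\|$. By SPC and (9), for $\rho\ge2\rho_*$,

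$$\min_{B_r(\bar x)}\mathcal L_\rho(\cdot,w)\ge f(\bar x)-\tfrac\rho2\|v\|^2-\rho_*\|v\|^2.$$

Together with Lemma 4.1, this gives (7) and (8) for some $\eta$ independent of $w$ and $\rho$.

We now state the main convergence theorem. Put

$$\theta:=\begin{cases}1&\text{if $K$ is a standard cone or strong SPC holds},\\ 1/2&\text{otherwise.}\end{cases}$$

**Theorem 4.4.** *Assume SPC and MEB. For every sufficiently small $r>0$ and every $\eta\ge0$, there are $\bar\rho,c>0$ with the following property. Suppose that, for some $k_0$,*

* *$\rho_{k_0}\ge\bar\rho$ and $\|w^{k_0}-\bar\lambda\|\le\Delta/4$;*
* *$w^k=\lambda^k$ for $k>k_0$;*
* *$x^{k+1}$ satisfies (7) and (8) with $(w,\rho)=(w^k,\rho_k)$ for $k\ge k_0$.*

*Then $\rho_k$ is constant for $k>k_0$, the sequence $\{\lambda^k\}$ converges to some $\lambda^*\in\mathcal M$, and*

$$\|\lambda^{k+1}-\lambda^*\|\le\frac c{\rho_k^{\theta}}\,\|w^k-\lambda^*\|\quad\text{for all }k\ge k_0. \tag{14}$$

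*Moreover, $V_k$, $\|\mathcal L'(x^k,\lambda^k)\|$ and $|f(x^k)-f(\bar x)|$ tend to zero R-linearly. Every accumulation point of $\{x^k\}$ solves (P) restricted to $B_r(\bar x)$.*

*Proof.* Enlarge $\bar\rho$ in Proposition 4.2 so that $c/\sqrt{\bar\rho}\le\tau/3$, and put $\delta_k:=d_{\mathcal M}(w^k)$. As long as $w^k\in B_{\Delta/2}(\bar\lambda)$, estimate (10) and the nonexpansiveness of $P_{\mathcal M}$ give

$$\delta_{k+1}\le\tfrac\tau3\delta_k,\qquad \|w^{k+1}-\bar\lambda\|\le\|w^k-\bar\lambda\|+\tfrac12\delta_k.$$

By induction, $\|w^k-\bar\lambda\|\le\|w^{k_0}-\bar\lambda\|+\delta_{k_0}\le\Delta/2$ for all $k\ge k_0$.

By (13), $\|w^{k+1}-w^k\|\le\frac32\delta_k$. Thus the multipliers converge to some $\lambda^*\in\mathcal M$, and $\|\lambda^{k+1}-\lambda^*\|\le3\delta_{k+1}$. Now (14) follows from (10) or (11), since $\delta_k\le\|w^k-\lambda^*\|$.

Using (13) twice, we find for $k\ge k_0$ that

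$$V_{k+2}\le\frac{3\delta_{k+1}}{2\rho_{k+1}}\le\frac{\tau\delta_k}{2\rho_k}\le\tau V_{k+1}.$$

Hence the penalty parameter is not increased after iteration $k_0$. The remaining assertions follow from (8), (10) and $d_K(G(x^k))\le V_k$, because SPC implies $f\ge f(\bar x)$ at the feasible points of the ball. □

### 4.2 Necessity of the Assumptions

We call the method *locally contractive* at $(\bar x,\bar\lambda)$ if the following holds for all small $r>0$ and all sufficiently large $\rho$, depending on $r$. There are $q<1$ and a neighborhood $W$ of $\bar\lambda$ such that

$$\|\lambda^+-P_{\mathcal M}(w)\|\le q\,d_{\mathcal M}(w) \tag{15}$$

whenever $w\in W$ and $x$ minimizes $\mathcal L_\rho(\cdot,w)$ over $B_r(\bar x)$. For a unique multiplier, this is the usual Q-linear estimate.

**Theorem 4.5.** *Let $\bar x$ be a local minimizer of (P). The following are equivalent.*

*(a) SPC and MEB hold for some $\Delta>0$.*

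*(b) The method is locally contractive at $(\bar x,\bar\lambda)$ for both objectives $f$ and $f+\|\cdot-\bar x\|^2$.*

*Moreover, local contractivity for $f$ alone implies SPC for some $\Delta>0$.*

*Proof.* Adding $\|\cdot-\bar x\|^2$ preserves $\mathcal M$, SPC and MEB. So (a) implies (b) by Proposition 4.2(a).

Suppose that (15) holds for $f$, with $r$ so small that $\bar x$ solves (P) restricted to $B_r(\bar x)$. Choose $D\subseteq W$. For $w\in\mathcal M\cap D$, (15) gives $\lambda^+=w$. Thus any minimizer $x$ has $u_\rho(x,w)=0$, is feasible, and satisfies $\mathcal L_\rho(x,w)=f(x)\ge f(\bar x)$. This is SPC with $\rho_*=\rho$ and $\varepsilon=r$.

Now suppose that (15) holds for both objectives, with common $r,\rho,q,W$. Let $\lambda\in\mathcal N_K(y)\cap D$ and put

$$\mu:=P_{\mathcal M}(\lambda),\qquad\delta:=\|\lambda-\mu\|,\qquad s:=\|\mathcal L'(\bar x,\lambda)\|+\|y-\bar y\|.$$

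Let $x=\bar x+d\in B_r(\bar x)$ and $G(x)-u\in K$. The normality of $\lambda$ at $y$ and of $\mu$ at $\bar y$ gives

$$\langle\lambda,\bar y-G(x)+u\rangle\ge\langle\lambda,\bar y-y\rangle\ge\langle\lambda-\mu,\bar y-y\rangle\ge-\delta s.$$

Expanding $\mathcal L(\cdot,\lambda)$ at $\bar x$, we obtain a constant $c_1\ge1$, independent of $\lambda\in D$, with

$$f(x)-f(\bar x)+\langle\lambda,u\rangle\ge-s\|d\|-c_1\|d\|^2-\delta s. \tag{16}$$

Put $t:=1/(2c_1)$ and $w:=(1-t)\mu+t\lambda\in D$. Let $x$ solve the regularized subproblem for $w$, and let $u:=u_\rho(x,w)$. Comparison with $\bar x$ yields

$$f(x)-f(\bar x)+\langle w,u\rangle+\tfrac\rho2\|u\|^2+\|d\|^2\le0.$$

Estimate the left-hand side by $1-t$ times SPC for $\mu$, plus $t$ times (16). This gives

$$\tfrac{t\rho}2\|u\|^2+\tfrac12\|d\|^2\le ts\|d\|+t\delta s,$$

and hence $\rho\|u\|^2\le2\delta s+ts^2$.

Since $P_{\mathcal M}(w)=\mu$, estimate (15) implies $\rho\|u\|=\|\lambda^+-w\|\ge(1-q)t\delta$. Therefore

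$$(1-q)^2t^2\delta^2\le\rho\,(2\delta s+ts^2).$$

As $\rho$, $q$ and $t$ are fixed, this gives $\delta\le\kappa s$ for a constant $\kappa$, which is MEB. □

### 4.3 Sharpness of the Square Root

Under SOSC and SRC, all $C^2$-cone reducible sets give the order $1/\rho$ [12]. We show that this uniformity ends when SOSC is weakened to SPC.

**Theorem 4.6.** *There is a problem (P) with polynomial $f,G$, a semialgebraic $C^2$-cone reducible set $K\subseteq\mathbb R^7$, and a strict local minimizer $\bar x$ satisfying SRC and SPC, which has the following property. For each $r\in(0,1/2]$ and each sufficiently large $\rho$, there are $\lambda^0\ne\bar\lambda$ arbitrarily close to $\bar\lambda$ such that the iteration with $\rho_k=\rho$, $w^k=\lambda^k$ and exact minimization over $B_r(\bar x)$ satisfies*

$$\|\lambda^{k+1}-\bar\lambda\|\ge\frac1{2\sqrt\rho}\,\|\lambda^k-\bar\lambda\|\quad\text{for all }k\ge0.$$

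In the example, the multiplier error has two main components. Each iteration reduces the larger one by a factor of order $1/\rho$ and leaves the smaller one unchanged.

*Proof.* **Step 1: the problem.** Throughout, $i\in\{1,2\}$ and $j:=3-i$. Let

$$g(a,b):=b_++(a^2+b_-)^2,\qquad\varphi(p):=-p^4-6p^6.$$

The function $g$ is convex and nonnegative. Write $x=(p,z,h)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and $y=(s,b,e,\zeta)\in(\mathbb R^2)^3\times\mathbb R$. With $a_i:=s_i+b_j$, define

$$f(x):=h+\varphi(p_1)+\varphi(p_2),\qquad G(x):=\big((p_i+3p_i^3)_{i=1,2},\ z,\ z,\ h\big),$$

$$K:=\{y:\ e\le0,\ \zeta\ge g(a_1,b_1)+g(a_2,b_2)\}.$$

For $b_i<1$, we have $g(a_i,b_i)=(a_i^2-b_i)^2+(\xi_i)_+$, where $\xi_i:=b_i(1+2a_i^2-b_i)$. Put $\xi_0:=\zeta-\sum_i(a_i^2-b_i)^2$. The mapping $y\mapsto(\xi_0,\xi_1,\xi_2,e)$ reduces $K$ at the origin to the pointed cone

$$\{\xi_0\ge(\xi_1)_++(\xi_2)_+,\ e\le0\}.$$

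The same construction works at other points, after dropping inactive constraints and treating the terms with $b_i\ne0$ as smooth.

The point $\bar x=0$ has the multiplier $\bar\lambda=(0,0,0,-1)$, and

$$\mathcal T_K(0)\cap\bar\lambda^\perp=\{b\le0,\ e\le0,\ \zeta=0\}.$$

Since $AX=\{b=e\}$, SRC holds.

**Step 2: the saddle point.** Let $y=G(x)-u\in K$ with $u=(u^s,u^b,u^e,u^\zeta)$, and put

$$v_i:=p_i+3p_i^3-a_i=u_i^s-b_j.$$

From $a_i^4\ge p_i^4+4p_i^3(a_i-p_i)$, we get

$$a_i^4+\varphi(p_i)\ge6p_i^6-4p_i^3v_i=\tfrac23(a_i-p_i)^2-\tfrac23v_i^2, \tag{17}$$

with equality if $a_i=p_i$. We also have

$$\tfrac23v_i^2\le\tfrac56b_j^2+\tfrac{10}3(u_i^s)^2. \tag{18}$$

For $\|x\|\le1/2$, the inequality $(b_i)_++(b_i)_-^2\ge b_i^2-4(u_i^b)^2$ holds. This is clear if $b_i\le1$, and otherwise $|u_i^b|\ge b_i/2$. Since $g(a,b)\ge a^4+b_++b_-^2$, we arrive at

$$f(x)+\langle\bar\lambda,u\rangle+4\|u\|^2\ge\sum_i\Big(\tfrac16b_i^2+\tfrac23(a_i-p_i)^2\Big). \tag{19}$$

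This proves SPC. If $u=0$ and $f(x)\le0$, then (19) gives $z=b=0$ and $a=p$, whence $p=0$ and $h=0$. So $\bar x$ is a strict local minimizer.

**Step 3: optimality conditions of a subproblem.** Fix $\rho\ge36$. In the rest of the proof, constants in $O(\cdot)$ may depend on $\rho$. Consider $w=(\alpha,-t,t,-1)$ with $\alpha,t\in\mathbb R^2$ and

$$t_1,t_2>0,\qquad\rho t_1^2\le2t_2^2,\qquad\|\alpha\|\le t_2/50, \tag{20}$$

where $t_2$ is small. Let $x$ be any minimizer of the subproblem and $u:=u_\rho(x,w)$.

From $\mathcal L_\rho(x,w)\le0$ and (19), the quantities $u$, $b$, $a-p$ are $O(t_2)$. Consequently $v_i$, $p_i^3$, $z$ and $f(x)$ are $O(t_2)$ as well. Thus $x$ is interior to the ball and stationary. By (3), $\lambda^+=(\alpha^+,-t^+,t^+,-1)$, where

$$\alpha_i^+=4p_i^3=4a_i\big(a_i^2+(b_i)_-\big),\qquad t_i^+=\big(t_i+\tfrac\rho2b_i\big)_+, \tag{21}$$

and $-t_i^+-\alpha_j^+\in\partial_bg(a_i,b_i)$. The last relation excludes $b_i>0$, because the derivative would then equal $1$. It also shows that

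$$b_i<0\quad\Longrightarrow\quad t_i^++\alpha_j^+=2(a_i^2-b_i). \tag{22}$$

In this case $a_i^2=O(t_2)$, so $p_i^3=O(t_2^{3/2})$ by (21). Hence (17) gives

$$b_i<0\quad\Longrightarrow\quad a_i^4+\varphi(p_i)\ge-O(t_2^{5/2}). \tag{23}$$

**Step 4: the minimizer has $b_1=0$ and $b_2<0$.** Put $N:=2t_2/\rho$, $n:=-b_2\ge0$, and

$$J:=\mathcal L_\rho(x,w)+\frac{\|w-\bar\lambda\|^2}{2\rho}.$$

By (2), $J$ is the minimum of $f(x)+\langle\bar\lambda,u\rangle+\|w-\bar\lambda+\rho u\|^2/(2\rho)$ over all admissible pairs $(x,u)$. Consider the trial pair with

$$u^s=-\alpha/\rho,\qquad z_1=u_1^b=u_1^e=u^\zeta=0,\qquad z_2=u_2^e=-u_2^b=-t_2/\rho.$$

It has $b=(0,-N)$ and $e=0$. Choose $p$ such that $a_1=p_1$ and $a_2=0$, and choose $h$ minimal. For small $t_2$, this point lies in the ball. By (17) and (20),

$$J\le N^2-\tfrac23(N-\alpha_1/\rho)^2+t_1^2/\rho\le0.85\,N^2. \tag{24}$$

At the actual minimizer, (21) yields

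$$J\ge\sum_i\big(b_i^2+a_i^4+\varphi(p_i)\big)+\frac{\|\alpha^+\|^2}{2\rho}+\frac\rho4(N-n)_+^2. \tag{25}$$

Inserting (17), (18) and $u^s=(\alpha^+-\alpha)/\rho$ gives

$$J\ge\tfrac\rho4(N-n)_+^2-7\|\alpha\|^2/\rho^2.$$

Since $\|\alpha\|/\rho\le N/100$, comparison with (24) shows that $n\ge N/2$. If $b_1$ were negative too, then (23) and (25) would give

$$J\ge n^2+\tfrac\rho4(N-n)_+^2-O(t_2^{5/2})\ge\frac{\rho}{\rho+4}N^2-O(t_2^{5/2}).$$

For small $t_2$, this contradicts (24). Hence $b_1=0$.

**Step 5: one iteration.** By (21), $t_1^+=t_1$ and $a_1=p_1$. Therefore $\alpha_1^+=\frac43v_1$, where $v_1=n+(\alpha_1^+-\alpha_1)/\rho$. Solving for $\alpha_1^+$ gives

$$\alpha_1^+=\chi\,(n-\alpha_1/\rho),\qquad\chi:=\frac{4\rho}{3\rho-4}\le1.4.$$

Next, $a_2n=p_2^3-a_2^3=O(t_2^2)$, because $a_2,p_2=O(t_2^{1/2})$ and $a_2-p_2=O(t_2)$. As $n\ge t_2/\rho$, we obtain $a_2=O(t_2)$ and $\alpha_2^+=O(t_2^2)$.

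By (22), $t_2^+=2a_2^2+2n-\alpha_1^+>0$. Thus $t_2^+=t_2-\rho n/2$ and $n<N$. Eliminating $n$, we find

$$t_1^+=t_1,\quad t_2^+=qt_2+O(|\alpha_1|+t_2^2),\quad|\alpha_1^+|\le\frac{4t_2}\rho,\quad\alpha_2^+=O(t_2^2), \tag{26}$$

where $q:=(2-\chi)/(2-\chi+\rho/2)$. Note that $\rho q\to4/3$ as $\rho\to\infty$. By symmetry, the same conclusions hold with the indices exchanged.

**Step 6: the whole sequence.** Let $\rho$ be large, so that in particular $1\le\rho q\le3/2$. Start with $\alpha=0$, $t_2=m_0$ and $t_1=m_1:=\sqrt q\,m_0$. We claim that, for small $m_0>0$, the following holds for every $k$:

* the larger and smaller entries of $t^k$ are numbers $m_k$ and $m_{k+1}$ with $\vartheta_k:=m_{k+1}/(\sqrt q\,m_k)\in[0.9,1.1]$;
* $\|\alpha^k\|\le m_k/50$;
* the entry of $\alpha^k$ with the same index as $m_{k+1}$ is $O(m_k^2)$.

Assume these properties up to index $k$. They imply (20), up to an exchange of indices. So (26) gives $m_{k+2}=qm_k(1+O(m_k))$, that is, $\vartheta_{k+1}\vartheta_k=1+O(m_k)$. Since $\vartheta_0=1$ and the $m_l$ decrease geometrically,

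$$|\log\vartheta_{k+1}|=O\Big(\sum_{l\le k}m_l\Big)=O(m_0),$$

uniformly in $k$. This proves the first property for $k+1$. The other two follow from (26) and $m_{k+1}\ge0.9\,m_k/\sqrt\rho$, provided $\rho$ is large and $m_0$ is small.

Finally, $\sqrt2\,m_k\le\|\lambda^k-\bar\lambda\|\le1.5\,m_k$. Each error ratio is therefore at least $0.8\sqrt q\ge1/(2\sqrt\rho)$. □

## 5 Applications

We call $\mu\in\mathcal M$ an *augmented multiplier* if $\bar x$ is a local minimizer of $\mathcal L_\rho(\cdot,\mu)$ for some $\rho>0$. In the following applications, SPC reduces to this pointwise property and MEB holds automatically.

### 5.1 Nonlinear Programming

Let $K=\mathbb R^m_-\times\{0\}^l$. The next result needs no constraint qualification, complementarity assumption or second-order sufficient condition.

**Theorem 5.1.** *Let $\bar x$ be a local minimizer of a nonlinear program and $\bar\lambda\in\mathcal M$. The method is locally contractive at $(\bar x,\bar\lambda)$ if and only if every $\mu\in\mathcal M$ near $\bar\lambda$ is an augmented multiplier. In that case, Theorem 4.4 applies with $\theta=1$ for some $\Delta>0$.*

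*Proof.* Necessity follows from Theorem 4.5. For sufficiency, intersect $\mathcal M$ with a small box centered at $\bar\lambda$. The vertices of this polytope are augmented multipliers, and they admit a common penalty parameter and a common neighborhood of $\bar x$. Since $\mathcal L_\rho(x,\cdot)$ is concave by (2), SPC holds for small $\Delta$. MEB holds by Lemma 2.3(a), so Proposition 4.2 and Theorem 4.4 apply. □

### 5.2 Semidefinite and Second-Order Cone Programming

For standard cones, Lemma 2.3(b) and Theorem 4.4 give the rate $O(1/\rho)$ under SPC and strict complementarity. Under SRC, we obtain a complete alternative for arbitrary initial multipliers. We state it for all reducible sets, recalling that $\theta=1$ for semidefinite and second-order cone programs.

**Theorem 5.2.** *Let $K$ be $C^2$-cone reducible at $\bar y$, and let $\bar x$ be a strict local minimizer satisfying SRC. Let $B$ be compact and convex with $\bar\lambda\in\operatorname{int}B$. Run Algorithm 3.1 with $w^k=P_B(\lambda^k)$ and exact minimization over $B_r(\bar x)$, where $r>0$ is sufficiently small.*

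*(a) If $\bar\lambda$ is an augmented multiplier, there are $\bar\rho,c>0$ such that, for all $\lambda^0\in H$ and $\rho_0\ge\bar\rho$, we have $\rho_k\equiv\rho_0$, $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$, and*

$$\|\lambda^{k+1}-\bar\lambda\|\le\frac c{\rho_0^\theta}\|\lambda^k-\bar\lambda\|\quad\text{for all }k.$$

*(b) Otherwise, $\rho_k\to\infty$ for every choice of $\lambda^0$ and $\rho_0$.*

*Proof.* (a) By Lemma 2.3(c), $\mathcal M=\{\bar\lambda\}$, and MEB and SPC hold for every $\Delta$. Choose $\Delta$ with $B\subseteq B_{\Delta/4}(\bar\lambda)$. For large $\rho_0$, (10) gives $\lambda^k\in B$ for all $k\ge1$. Now apply Remark 4.3(a) and Theorem 4.4 with $k_0=0$.

(b) Suppose that $\{\rho_k\}$ is bounded. Then $\rho_k=\rho$ eventually and $V_k\to0$. Let $(x^*,w^*)$ be an accumulation point of $\{(x^{k+1},w^k)\}$. Then $u_\rho(x^*,w^*)=0$, so $x^*$ is feasible, and

$$\min_{B_r(\bar x)}\mathcal L_\rho(\cdot,w^*)=f(x^*)\ge f(\bar x)\ge\mathcal L_\rho(\bar x,w^*).$$

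Thus $\bar x$ minimizes $\mathcal L_\rho(\cdot,w^*)$ on the ball with value $f(\bar x)$. By (2), $u_\rho(\bar x,w^*)=0$, and (3) gives $w^*\in\mathcal M$. Hence $w^*=\bar\lambda$ is an augmented multiplier, a contradiction. □

Condition (7) involves the minimal value of a nonconvex function and is hard to verify. For analytic data, it can be replaced by a test on the gradient. The reason is the following dual counterpart of the semi-local error bound in [12].

**Theorem 5.3.** *Let $K$ be a standard cone, and let $f,G$ be real-analytic near $\bar x$. Assume that SRC holds and that $\bar\lambda$ is an augmented multiplier. Then*

$$\|\lambda-\bar\lambda\|^2\lesssim\|u\|^2+\|\mathcal L'(x,\lambda)\| \tag{27}$$

*whenever $\lambda\in\mathcal N_K(G(x)-u)$ and $\|x-\bar x\|$, $\|u\|$, $\|\mathcal L'(x,\lambda)\|$ are sufficiently small.*

*Consequently, for every bounded $B$ and $\eta\ge0$, there are $r,\bar\rho,c>0$ such that*

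$$\|\lambda^+-\bar\lambda\|\le\frac c\rho\|w-\bar\lambda\|$$

*for all $\rho\ge\bar\rho$, $w\in B$ and $x\in B_r(\bar x)$ with $\|\mathcal L'_\rho(x,w)\|\le\eta V(x,w,\rho)^2$.*

*Proof.* Write $\alpha:=\mathcal L'(x,\lambda)$ and $E:=E(x,u,\bar\lambda)$. We first note that $\lambda\to\bar\lambda$ as $(x,u,\alpha)\to(\bar x,0,0)$. Indeed, an unbounded sequence of such multipliers would produce a unit vector $\xi\in\mathcal N_K(\bar y)\cap\ker A^*$, and then $\bar\lambda+\xi\in\mathcal M$. A bounded sequence can accumulate only in $\mathcal M=\{\bar\lambda\}$.

By Lemma 2.6 and (4),

$$\|\lambda-\bar\lambda\|\lesssim\|\alpha\|+\sqrt E. \tag{28}$$

It therefore suffices to show $E\lesssim\|u\|^2+\|\alpha\|$. If this fails, then $(\bar x,\bar\lambda,0,0)$ lies in the closure of the semianalytic set

$$\{(x,\lambda,u,s):\ G(x)-u\in K,\ \ \lambda\in\mathcal N_K(G(x)-u),\ \ \|u\|^4+\|\alpha\|^2<sE^2\}.$$

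The curve selection lemma [13] provides an analytic arc which starts at this point for $t=0$ and lies in the set for small $t>0$. Along the arc, $E>0$ for $t>0$ and

$$E\to0,\qquad\|\alpha\|=o(E),\qquad\|u\|=o(\sqrt E).$$

Let a dot denote differentiation in $t$. The arc $y=G(x)-u$ stays in $K$, so $\langle\lambda,\dot y\rangle=0$. It follows that

$$\dot E=\langle\alpha,\dot x\rangle-\langle\lambda-\bar\lambda,\dot u\rangle+2\rho_*\langle u,\dot u\rangle.$$

Since $E$ and $u$ are analytic and vanish at $t=0$, we have $E=O(t\dot E)$ and $t\|\dot u\|=O(\|u\|)$. Together with (28), this gives

$$E=O\big(\|\alpha\|+\sqrt E\,\|u\|+\|u\|^2\big)=o(E),$$

a contradiction. This proves (27).

For the second assertion, observe that $V(x,w,\rho)\le2\|G(x)-\bar y\|+\|w\|/\rho$ is small if $r$ is small and $\rho$ is large. By (3) and (27),

$$\|\lambda^+-\bar\lambda\|\lesssim V(x,w,\rho)\le\frac1\rho\big(\|\lambda^+-\bar\lambda\|+\|w-\bar\lambda\|\big).$$

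For large $\rho$, the first term on the right can be absorbed. □

## 6 Final Remarks

Given an error bound for the multiplier set, the local contractivity of the augmented Lagrangian method at a local minimizer is decided by the saddle point condition. For nonlinear, second-order cone and semidefinite programs, this condition already gives the classical dual rate $O(1/\rho)$. For general convex sets, and even for $C^2$-cone reducible ones, the best guarantee is $O(1/\sqrt\rho)$.

Two questions remain. Our proof of the faster rate uses the bilinear description (J1)–(J2) of complementarity, and we do not know the exact class of sets for which that rate holds. Moreover, when multipliers are not unique, SPC concerns all optimal multipliers near $\bar\lambda$. The present results give no rate if only some of them are augmented multipliers.
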